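# Sharp sample complexity of private hypothesis testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the number of samples that a differentially private test needs to distinguish two distributions, including the leading constant. The answer is given by Rényi divergences whose variational formula is restricted to Lipschitz functions, or equivalently by an infimal convolution of two relative entropies with a transport cost. The formula holds for every pair of distributions, every privacy metric, and unequal error probabilities. Up to a bounded number of samples, its relative error tends to zero with the error probabilities, uniformly over all instances. The bound is attained by adding Laplace noise to a sum of Lipschitz scores. We deduce private versions of the Chernoff and Hoeffding theorems and extend the result to convex composite hypotheses. For the local model we give a formula that is correct up to absolute constants, again for every pair of distributions and every metric.

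## 1 Introduction

Testing one known distribution $P$ against another, $Q$, is the basic problem behind minimax lower bounds, change-point detection and sequential decision making. Without privacy it is understood precisely. The likelihood ratio test is optimal, and the decay of its two errors is governed by the Rényi divergences of order $\alpha\in(0,1)$ [11, 16].

Under differential privacy [14], Canonne, Kamath, McMillan, Smith and Ullman [9] showed that a noisy clamped likelihood ratio test is optimal at constant error probability, up to a constant factor in the sample size. A constant factor in the sample size is a power of the error probability. Their theorem therefore leaves open the private error exponents, and whether tests of this additive form waste a fixed fraction of the data. It also does not cover metric privacy [2, 10], where changing a record from $x$ to $y$ may change output probabilities by a factor $e^{d(x,y)}$. There the likelihood ratio no longer carries the relevant information (Section 6).

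We settle these questions using the function

$$C(\alpha)=\inf_{\eta_0,\eta_1}\Big\{(1-\alpha)\,\mathrm{KL}(\eta_0\|P)+\alpha\,\mathrm{KL}(\eta_1\|Q)+\min\{\alpha,1-\alpha\}\,W_d(\eta_0,\eta_1)\Big\},\tag{1}$$

where $W_d$ is the optimal transport cost for $d$. For $A,B>0$ put

$$N(A,B)=\inf_{0<\alpha<1}\frac{(1-\alpha)A+\alpha B}{C(\alpha)}.\tag{2}$$

We prove the following.

- The least sample size for which a private test has errors at most $e^{-A}$ and $e^{-B}$ is
$$\Big(1+O\Big(\frac{1+\log \ell}{\ell}\Big)\Big)N(A,B)+O(1),\qquad \ell=\min\{A,B\}\ge\log 3.$$
The implied constants are absolute, and both correction terms are necessary (Theorem 3.2 and Section 6).
- A noisy sum of Lipschitz scores attains this bound. For ordinary differential privacy, the score is a rescaled and clamped log-likelihood ratio (Corollary 2.3).
- We obtain the exact Chernoff and Hoeffding exponents. We also identify a regime in which the optimal error has no polynomial prefactor (Theorems 4.1 and 4.2).
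- Convex composite hypotheses obey the same formula as their hardest pair (Theorem 4.3).
- We determine the sample complexity of the local model, at constant error probability, up to absolute constants (Theorem 5.1).

**Related work.** The closest result is [9]. For binary data, Awan and Slavković [3] found exactly optimal private tests. Sharp rates with a single error parameter are known for private Bernoulli bandits [4], through an infimal convolution of relative entropy and total variation, and for private e-values [17]. Without privacy, the sample complexity for unequal errors was characterized up to constant factors in [19, 23]. See also [8] for recent finite-sample Rényi bounds.

Under local $\varepsilon$-differential privacy the sample complexity has order $(\varepsilon\,\mathrm{TV}(P,Q))^{-2}$ when $\varepsilon\le1$ [12], and an optimal channel solves a linear program of exponential size [18]. For larger $\varepsilon$, Pensia, Asadi, Jog and Loh [22] settled binary alphabets and the worst case for given Hellinger and total variation distances. They also gave approximation algorithms for general pairs. We know of no earlier formula for general pairs.

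The duality between restricting test functions and taking an infimal convolution was developed for relative entropy in [13] and for Rényi divergences in [7]. The dual of (1) is a restricted form of the Rényi–Donsker–Varadhan formula [6], considered in [7, 21], and Theorem 2.2 is a form of entropy-transport duality [20]. Our converse combines a change of measure [24] with a coupling [1], as is also done in [4]. Two further steps make it sharp uniformly over instances. (a) At an optimal coupling, the random costs of reaching a common data set from $P$ and from $Q$ are affinely dependent. (b) A small-ball estimate then controls both costs at once, without moment assumptions on the likelihood ratio or the metric.

## 2 Primal and dual forms of the private Chernoff function

Let $X$ be a compact metrizable space and $\mathcal P(X)$ its set of Borel probability measures, with the weak topology. We write $P[f]=\int f\,dP$. A **privacy metric** is a lower semicontinuous function $d:X^2\to[0,\infty]$ that is symmetric, vanishes on the diagonal and satisfies the triangle inequality. It need not generate the topology, so the setting includes the following cases.

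1. $d=\varepsilon1_{x\ne y}$ gives $\varepsilon$-differential privacy. Every standard Borel space is covered, since it is Borel isomorphic to a compact metrizable space.
2. $d=\|x-y\|$ on $\mathbb R^k$ gives geo-indistinguishability. We compactify by adding one point at infinite distance from all others.
3. For labelled examples, let $d=\varepsilon$ when only the labels differ and $d=\infty$ when the features differ. This gives label privacy.
4. $d=\infty$ off the diagonal imposes no privacy.

Let $\Gamma$ be the set of bounded Borel functions with $\phi(x)-\phi(y)\le d(x,y)$ for all $x,y$. For $\alpha\in(0,1)$ set

$$\bar\alpha=\max\{\alpha,1-\alpha\},\qquad m=1-\bar\alpha,\qquad \lambda=\alpha/\bar\alpha,\qquad\mu=(1-\alpha)/\bar\alpha.$$

Then $\lambda,\mu\in(0,1]$ and $(1-\alpha)\lambda=\alpha\mu=m$.

**Definition 2.1.** The **private Chernoff function** of $P,Q\in\mathcal P(X)$ is

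$$C(\alpha)=\sup_{\phi\in\Gamma}J_\alpha[\phi],\qquad J_\alpha[\phi]=-(1-\alpha)\log P[e^{\lambda\phi}]-\alpha\log Q[e^{-\mu\phi}].$$

Adding a constant to $\phi$ does not change $J_\alpha$. In the notation of [7], $C(\alpha)=\alpha(1-\alpha)R_\alpha^{\Gamma/\bar\alpha,DV}(Q\|P)$. Without privacy it equals the classical function $-\log\int q^\alpha p^{1-\alpha}$.

For $\rho\in\mathcal P(X^3)$, the law of a triple $(x,z,y)$, define

$$I_0(\rho)=\mathrm{KL}(\rho_x\|P)+\mathbb E_\rho\, d(x,z),\qquad I_1(\rho)=\mathrm{KL}(\rho_y\|Q)+\mathbb E_\rho\, d(z,y),$$

where subscripts on measures denote marginals. Both functionals are nonnegative, convex and lower semicontinuous. The next theorem shows that Definition 2.1 agrees with (1).

**Theorem 2.2.** *For $\alpha\in(0,1)$,*

$$C(\alpha)=\min_{\pi\in\mathcal P(X^2)}\big\{(1-\alpha)\mathrm{KL}(\pi_x\|P)+\alpha\,\mathrm{KL}(\pi_y\|Q)+m\,\pi[d]\big\}\tag{3}$$

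*and*

$$C(\alpha)=\min_{\rho\in\mathcal P(X^3)}\big\{(1-\alpha)I_0(\rho)+\alpha I_1(\rho)\big\}.\tag{4}$$

*In particular, $C$ is nonnegative and concave.*

*Proof.* The minima exist by compactness and lower semicontinuity. We use the Donsker–Varadhan formula

$$\mathrm{KL}(\eta\|P)=\sup_f\{\eta[f]-\log P[e^f]\},$$

in which $f$ may range over either bounded Borel or continuous functions. Apply it with $f=\lambda\phi$ and $f=-\mu\phi$, and use $\pi[d]\ge\pi_y[\phi]-\pi_x[\phi]$. This shows that the right side of (3) is at least $J_\alpha[\phi]$ for every $\phi\in\Gamma$.

For the other direction, note that $d$ is an increasing limit of nonnegative continuous functions. Hence the objective in (3) is the supremum of

$$\mathcal L=m\int\big(u(x)-v(y)+c(x,y)\big)\,d\pi-(1-\alpha)\log P[e^{\lambda u}]-\alpha\log Q[e^{-\mu v}]\tag{5}$$

over continuous $u,v,c$ with $0\le c\le d$. The function $\mathcal L$ is continuous and affine in $\pi$, and continuous and concave in $(u,v,c)$. Since $\mathcal P(X^2)$ is compact and convex, Sion's minimax theorem [26] lets us exchange the minimum and the supremum.

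Fix $(u,v,c)$. Adding a constant to $v$ leaves $\mathcal L$ unchanged, so we may assume $\min_{x,y}\{u(x)-v(y)+c(x,y)\}=0$. Define

$$\phi(y)=\min_x\{u(x)+d(x,y)\}.$$

This function is lower semicontinuous and satisfies $v\le\phi\le u$. By the triangle inequality it belongs to $\Gamma$. Therefore $\min_\pi\mathcal L\le J_\alpha[\phi]$, which proves (3).

Finally, $(1-\alpha)d(x,z)+\alpha d(z,y)\ge m\,d(x,y)$, with equality for $z=x$ when $\alpha\le1/2$ and for $z=y$ otherwise. This gives (4). ∎

**Corollary 2.3.** *Let $d=\varepsilon1_{x\ne y}$, and let $p$ and $q=1-p$ be the densities of $P,Q$ with respect to $P+Q$. The supremum defining $C(\alpha)$ may be restricted to the functions obtained by clamping $\bar\alpha\log(q/p)$ to an interval of length $\varepsilon$.*

*Proof.* Any $\phi\in\Gamma$ takes values in a closed interval $I$ of length $\varepsilon$. Put $Z_0=P[e^{\lambda\phi}]$ and $Z_1=Q[e^{-\mu\phi}]$. Let $\phi'(x)$ minimize

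$$t\mapsto(1-\alpha)p(x)e^{\lambda t}/Z_0+\alpha q(x)e^{-\mu t}/Z_1$$

over $I$. Since $\lambda+\mu=1/\bar\alpha$, the function $\phi'$ is $\bar\alpha\log(qZ_0/(pZ_1))$ clamped to $I$. From $\log y\le y-1$ we get

$$J_\alpha[\phi']-J_\alpha[\phi]\ge1-(1-\alpha)P[e^{\lambda\phi'}]/Z_0-\alpha Q[e^{-\mu\phi'}]/Z_1\ge0.$$

Now subtract the constant $\bar\alpha\log(Z_0/Z_1)$ from $\phi'$. ∎

## 3 Sample complexity in the central model

For data sets $\mathbf x,\mathbf z\in X^n$ let $d_n(\mathbf x,\mathbf z)=\sum_i d(x_i,z_i)$. A test is a Borel function $T:X^n\to[0,1]$, the probability of deciding for $Q$. Its two errors are $P^n[T]$ and $Q^n[1-T]$.

**Definition 3.1.** A test is **private** if, for all $\mathbf x,\mathbf z$,

$$T(\mathbf x)\ge e^{-d_n(\mathbf x,\mathbf z)}T(\mathbf z),\qquad 1-T(\mathbf x)\ge e^{-d_n(\mathbf x,\mathbf z)}(1-T(\mathbf z)).$$

We write $n^*(a,b)$ for the least $n$ for which a private test has errors at most $a$ and $b$. The **score test** with score $\phi\in\Gamma$ decides for $Q$ when $\sum_i\phi(x_i)+Z>0$, where $Z$ is an independent standard Laplace variable.

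**Theorem 3.2 (Sharp Sample Complexity).** *Let $a,b\in(0,1/3]$. Put $A=\log(1/a)$, $B=\log(1/b)$, $\ell=\min\{A,B\}$ and $N=N(A,B)$. If $N=\infty$ then $n^*(a,b)=\infty$. Otherwise:*

1. *Score tests are private, and for every integer $n>N$ some score test has errors at most $a$ and $b$. Hence $n^*(a,b)\le N+1$.*
2. *With $K=608$,*
$$n^*(a,b)\ge\Big(1-K\,\frac{1+\log\ell}{\ell}\Big)N-K.$$
3. *$n^*(a,b)\ge N/20$.*

We have not optimized the constants. Part 2 rests on the following estimate, which is proved in Section 7.

**Lemma 3.3.** *Let $c>0$, $\ell\ge1$, $\theta\in[0,1]$ and $nc\le\ell$. Let $\xi_1,\dots,\xi_n$ be independent copies of a centered variable $\xi$ with $\mathbb Ee^{-\xi}\le e^c$ and $\mathbb Ee^{\theta\xi}\le e^c$. With $L=2c+2\log\ell+4$,*

$$\Pr\Big(\sum_i\xi_i\le151L\ \text{ and }\ -\theta\sum_i\xi_i\le151L\Big)\ge\frac1{25\sqrt\ell}.$$

*Proof of Theorem 3.2.* If $N=\infty$ then $C(1/2)=0$. By (3), some coupling of $P$ and $Q$ has $d(x,y)=0$ almost surely. Every private test then has $P^n[T]=Q^n[T]$, so its errors sum to one. Assume from now on that $N<\infty$.

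**1.** Let $F$ be the Laplace distribution function and $S=\sum_i\phi(x_i)$. The score test is $F(S)$. It is private because $\log F$ and $\log(1-F)$ are 1-Lipschitz. Moreover,

$$F(t)\le\min\{1,e^t/2\}\le e^{\lambda t},\qquad 1-F(t)\le\min\{1,e^{-t}/2\}\le e^{-\mu t}.\tag{6}$$

Its errors are therefore at most $P[e^{\lambda\phi}]^n$ and $Q[e^{-\mu\phi}]^n$.

If $n>N$, there are $\alpha$ and $\phi\in\Gamma$ with $nJ_\alpha[\phi]\ge(1-\alpha)A+\alpha B$. Shift $\phi$ so that $P[e^{\lambda\phi}]^n=a$. Then $Q[e^{-\mu\phi}]^n\le b$.

**2.** Let $T$ be a private test on $n\ge1$ samples with errors at most $a,b$. We may assume $n\le N$. Then $N>0$, so $C$ is finite.

We first find a coupling that is cheap for both hypotheses. The set

$$\mathcal K=\{(u,v)\in\mathbb R^2: I_0(\rho)\le u\text{ and }I_1(\rho)\le v\text{ for some }\rho\}$$

is nonempty, closed, convex and upward closed, and it lies in $[0,\infty)^2$. Suppose $(A/N,B/N)\notin\mathcal K$. Some linear functional is then strictly smaller at this point than its infimum over $\mathcal K$. Its coefficients are nonnegative, and the strict inequality survives a small increase in both. We may thus take them to be $1-\alpha$ and $\alpha$ with $\alpha\in(0,1)$. By (4), this gives $((1-\alpha)A+\alpha B)/N<C(\alpha)$, contradicting (2).

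Consequently, a minimizer $\rho$ of $\max\{I_0/A,I_1/B\}$ satisfies $I_0(\rho)\le A/N$ and $I_1(\rho)\le B/N$. Under this $\rho$, define

$$U=\log\frac{d\rho_x}{dP}(x)+d(x,z),\qquad V=\log\frac{d\rho_y}{dQ}(y)+d(z,y).$$

These variables are integrable, with means $I_0(\rho)$ and $I_1(\rho)$. They also satisfy $\mathbb Ee^{-U}\le1$ and $\mathbb Ee^{-V}\le1$.

Next we show that $U$ and $V$ are affinely dependent. Let $h$ be bounded with $\mathbb Eh=0$, and set $\rho_t=(1+th)\rho$ for small $t$. The $x$-marginal of $\rho_t$ is $(1+t\bar h)\rho_x$, where $\bar h=\mathbb E[h\mid x]$, and $\mathbb E[(1+t\bar h)\log(1+t\bar h)]=O(t^2)$. The same holds for the $y$-marginal. Hence

$$I_0(\rho_t)=I_0(\rho)+t\,\mathbb E[hU]+O(t^2),\qquad I_1(\rho_t)=I_1(\rho)+t\,\mathbb E[hV]+O(t^2).\tag{7}$$

By minimality of $\rho$, the linear space of all pairs $(\mathbb E[hU],\mathbb E[hV])$ misses the open negative quadrant. It is therefore orthogonal to a nonzero vector $(w_0,w_1)$ with nonnegative entries. As $h$ is arbitrary, $w_0U+w_1V$ is almost surely constant.

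Put $\tilde U=\ell U/A$, $\tilde V=\ell V/B$ and $c=\ell/N$. Both variables have mean at most $c$, and Jensen's inequality gives $\mathbb Ee^{-\tilde U}\le1$ and $\mathbb Ee^{-\tilde V}\le1$. By the affine relation, their centered versions are $\xi$ and $-\theta\xi$, in some order, for some $\theta\in[0,1]$. Thus Lemma 3.3 applies.

Draw $(x_i,z_i,y_i)$ independently from $\rho$, and set $g=\ell-nc-151L$. The event

$$E=\Big\{\sum_i\tilde U_i\le\ell-g,\ \ \sum_i\tilde V_i\le\ell-g\Big\}$$

has probability at least $1/(25\sqrt\ell)$.

Suppose $g\ge0$. On $E$ we have $\sum U_i\le A-g$ and $\sum V_i\le B-g$. A change of measure, followed by privacy, gives

$$a\ge P^n[T]\ge\mathbb E\Big[T(\mathbf x)\prod_i\Big(\frac{d\rho_x}{dP}(x_i)\Big)^{-1}\Big]\ge\mathbb E\big[e^{-\sum U_i}\,T(\mathbf z)\big]\ge a\,e^{g}\,\mathbb E[1_ET(\mathbf z)].$$

In the same way, $b\ge b\,e^g\,\mathbb E[1_E(1-T(\mathbf z))]$. Together these imply $\Pr(E)\le2e^{-g}$, and so $g\le\log(50\sqrt\ell)$. That inequality also holds when $g<0$. Substituting for $g$ and $L$, we obtain

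$$\ell-nc\le302c+303\log\ell+608.$$

Division by $c=\ell/N$ proves part 2.

**3.** Let $n=n^*(a,b)$. Run the corresponding test independently on $k$ disjoint blocks, with $k$ odd, and take a majority vote. The result is private. Its first error is at most $(4a(1-a))^{k/2}\le a^{k/20}$, because $4a^{9/10}(1-a)$ increases on $(0,1/3]$ to a value below one. Its second error is likewise at most $b^{k/20}$.

Since $N$ is homogeneous in $(A,B)$, part 2 gives $kn\ge(1-o(1))kN/20-K$ as $k\to\infty$. Divide by $k$. ∎

**Remark 3.4.** Approximate privacy does not change the leading constant when $\delta$ is small. If $T$ is $(\varepsilon,\delta)$-differentially private and $s=\delta/(e^\varepsilon-1)$, then $(T+s)/(1+2s)$ is $\varepsilon$-differentially private. When $s\le\min\{a,b\}$, this operation at most doubles the two error bounds.

## 4 Exponents, prefactors, and composite hypotheses

We now fix the instance and let $n$ grow. Write $C^*=\sup_\alpha C(\alpha)$ and

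$$e_n=\inf_T\{P^n[T]+Q^n[1-T]\},\qquad\beta_n(r)=\inf_T\{Q^n[1-T]:P^n[T]\le e^{-nr}\},$$

with both infima over private tests. The results of this section are proved in Section 7.

**Theorem 4.1 (Private Chernoff and Hoeffding Theorems).** *Suppose $0<C^*<\infty$.*

1. *With an absolute implied constant,*
$$\log(1/e_n)=nC^*+O\big(C^*+\log(2+nC^*)\big).$$
2. *For every $r>C(0+)$,*
$$\lim_{n\to\infty}\frac1n\log\frac1{\beta_n(r)}=H(r):=\sup_{0<\alpha<1}\frac{C(\alpha)-(1-\alpha)r}{\alpha}.$$

In regular problems without privacy, $e_n$ carries a prefactor of order $n^{-1/2}$ [5]. Privacy can remove it.

**Theorem 4.2.** *Suppose $d\le D<\infty$, and suppose a minimizer $\pi$ of (3) at $\alpha=1/2$ satisfies*

$$|\mathrm{KL}(\pi_x\|P)-\mathrm{KL}(\pi_y\|Q)|<\pi[d].$$

*Then*

$$(1-o(1))\,e^{-D/2}\le e^{nC(1/2)}\,e_n\le1.$$

*The upper bound holds even if the infimum is restricted to score tests.*

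Under $\varepsilon$-differential privacy, score tests are thus optimal in this regime up to a factor $e^{\varepsilon/2}+o(1)$ in the error probability itself.

For composite hypotheses $\mathcal H_0,\mathcal H_1\subset\mathcal P(X)$, the errors of a test are $\sup_{P\in\mathcal H_0}P^n[T]$ and $\sup_{Q\in\mathcal H_1}Q^n[1-T]$.

**Theorem 4.3.** *Let $\mathcal H_0$ and $\mathcal H_1$ be nonempty, convex and weakly closed. Then Theorem 3.2 holds with $N$ equal to the maximum of $N(A,B)$ over $(P,Q)\in\mathcal H_0\times\mathcal H_1$.*

This covers robust testing between total variation balls, as well as nonparametric tests about the mean of a bounded variable.

## 5 Sample complexity in the local model

Call a nonnegative Borel function $g$ **log-Lipschitz** if $g(x)\ge e^{-d(x,y)}g(y)$ for all $x,y$. Let $\mathcal G$ be the set of such functions with values in $[0,1]$. A channel $\mathsf K$ from $X$ to a standard Borel space is private if $\mathsf K(E\mid\cdot)\in\mathcal G$ for every Borel set $E$.

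In a local protocol, each observation is released once through a private channel, which may depend on earlier messages. Let $n_{\rm loc}$ be the least sample size for which some protocol has both errors at most $1/3$. With $M=(P+Q)/2$, define

$$\Delta(t)=\sup\{|Q[g]-P[g]|:g\in\mathcal G,\ M[g]\le t\},\qquad\Lambda=\int_0^1\frac{\Delta(t)^2}{t^2}\,dt.$$

On a finite space, $\Delta(t)$ is computed by two linear programs. The function $\Delta$ is nondecreasing. The ratio $\Delta(t)/t$ is nonincreasing, since $\mathcal G$ is closed under scaling down, and it is at most $2$. In particular $\Lambda\le4$.

**Theorem 5.1 (Local Sample Complexity).** *There is an absolute constant $K'$ such that*

$$\frac1{9\Lambda}\le n_{\rm loc}\le\frac{K'}\Lambda.$$

*The upper bound is attained by using one channel, with finitely many outputs, for all observations.*

*Proof.* For a channel $\mathsf K$, let $r=d(\mathsf KQ-\mathsf KP)/d(\mathsf KM)$ and $\chi=\mathsf KM[r^2]$. The Hellinger affinity of $\mathsf KP$ and $\mathsf KQ$ is $\mathsf KM[\sqrt{1-r^2/4}]$, which lies between $1-\chi/4$ and $1-\chi/8$.

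*Lower bound.* For $u>0$ put $t(u)=\mathsf KM(r>u)$. The function $\mathsf K(r>u\mid\cdot)$ belongs to $\mathcal G$, so $\Delta(t(u))\ge u\,t(u)$. Hence $\Delta(t)/t\ge u$ for all $0<t\le t(u)$. Integrating over level sets gives $\mathsf KM[r_+^2]\le\Lambda$. The negative part is treated in the same way, so $\chi\le2\Lambda$.

By conditioning on the earlier messages one step at a time, the affinity of the two transcript laws is at least $(1-\Lambda/2)_+^n\ge1-n\Lambda/2$. Errors of at most $1/3$ force a total variation distance of at least $1/3$, and hence an affinity of at most $\sqrt{8/9}$. Thus $n\ge1/(9\Lambda)$.

*Upper bound.* Assume $\Lambda>0$. We merge nearly optimal functions at all scales into a single channel. Let $\kappa=2^{16}$, $t_j=\kappa^{-j}$, $\Delta_j=\Delta(t_j)$ and

$$\Sigma=\sum_{j\ge0}\kappa^j\Delta_j^2<\infty.$$

Splitting the integral at the points $t_j$ shows that $\Lambda\le\kappa\Sigma$. Choose $k$ so that the terms with $j\le k$ contribute at least $\Sigma/2$.

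For each $j\le k$, average a near maximizer for $\Delta_j$ with the constant $t_j$. This gives a strictly positive $g_j\in\mathcal G$ with $M[g_j]\le t_j$ and $|(Q-P)[g_j]|\ge\Delta_j/4$. Define

$$R_j=\sum_{i=j+1}^k2^{i-j}g_i,\qquad G_j=\min\{g_j,1/R_j\},$$

with $R_k=0$ and $G_k=g_k$. Positive linear combinations, reciprocals and minima of positive log-Lipschitz functions are log-Lipschitz. Hence $G_j\in\mathcal G$.

Fix a point of $X$, and let $j_0$ be the first index with $R_{j_0}\le1$ there. Since $R_{j-1}\ge2R_j$, we have $\sum_{j<j_0}G_j\le2$. Also $\sum_{j\ge j_0}G_j\le1+R_{j_0}/2$. Therefore $\sum_jG_j\le4$ everywhere.

Let the channel output $j$ with probability $G_j/8$, and an extra symbol otherwise. The function $h=\sum_jG_j/8$ is log-Lipschitz and at most $1/2$. The map $s\mapsto\log(1-e^s)$ is 1-Lipschitz for $e^s\le1/2$, so $1-h$ is log-Lipschitz too. The channel is therefore private.

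It remains to bound the loss from replacing $g_j$ by $G_j$. For $j<k$,

$$g_j-G_j=f(g_j,R_j)-2\min\{R_j,1\},\qquad f(g,R)=2\min\{R,1\}+(g-1/R)_+.$$

On $(0,1]\times(0,\infty)$ the function $f$ is continuous and piecewise smooth. For $R\le1$ it equals $2R$. For $R>1$,

$$|g\,\partial_gf|+|R\,\partial_Rf|\le g+1/R\le2\le f.$$

Thus $\log f$ is 1-Lipschitz in $(\log g,\log R)$ for the maximum norm. It follows that $f(g_j,R_j)/3$ and $\min\{R_j,1\}$ both belong to $\mathcal G$. Both are at most $R_j$, and $M[R_j]\le4t_{j+1}$. Consequently

$$|(Q-P)[g_j-G_j]|\le5\Delta(4t_{j+1})\le20\Delta_{j+1}.$$

Since $M[G_j]\le t_j$, the triangle inequality in $\ell^2$ gives

$$\sqrt{8\chi}\ge\Big(\sum_{j\le k}\kappa^j\big((Q-P)[G_j]\big)^2\Big)^{1/2}\ge\frac14\sqrt{\frac\Sigma2}-20\sqrt{\frac\Sigma\kappa}.$$

Hence $\chi\ge\Sigma/1000\ge\Lambda/(1000\kappa)$. The likelihood ratio test on $n$ messages has errors at most $(1-\chi/8)^n$. As $\Lambda\le4$, this proves the upper bound. ∎

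## 6 Explicit examples and counterexamples

**Local differential privacy at every $\varepsilon$:** Let $d=\varepsilon1_{x\ne y}$, and let $\Delta_{\rm np}$ denote the function $\Delta$ without the privacy constraint. Then

$$\frac1{n_{\rm loc}}\asymp(1-e^{-\varepsilon})^2\Big(e^{\varepsilon}\Delta_{\rm np}(e^{-\varepsilon})^2+\int_{e^{-\varepsilon}}^1\frac{\Delta_{\rm np}(t)^2}{t^2}\,dt\Big).\tag{8}$$

To see this, write the elements of $\mathcal G$ as $g=\gamma(e^{-\varepsilon}+(1-e^{-\varepsilon})h)$, with $\gamma\in[0,1]$ and $0\le h\le1$. The mass $M[g]$ lies between $\gamma\max\{e^{-\varepsilon},M[h]\}$ and twice that number. Put $t'=\max\{t,e^{-\varepsilon}\}$. Treating the cases $M[h]\le t'$ and $M[h]>t'$ separately gives

$$\Delta(t)/t\le(1-e^{-\varepsilon})\Delta_{\rm np}(t')/t'.$$

Taking $\gamma=t/(2t')$ and $M[h]\le t'$ gives the reverse inequality up to a factor two. Formula (8) now follows from Theorem 5.1.

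**Gaussian location:** Let $P=\mathcal N(0,I)$, $Q=\mathcal N(v,I)$ and $d(x,y)=\|x-y\|$, for any norm on $\mathbb R^k$. With $|\cdot|$ the Euclidean norm,

$$C(\alpha)=\min_{h\in\mathbb R^k}\Big\{\frac{\alpha(1-\alpha)}2|h|^2+m\|v-h\|\Big\}.$$

Indeed, each relative entropy in (3) is at least half the squared displacement of the mean. The transport cost is at least the norm of the difference of the means. Translates of the Gaussian attain all three bounds. For $d=\varepsilon|x-y|$ we find

$$C^*=\begin{cases}|v|^2/8,&|v|\le2\varepsilon,\\ \varepsilon(|v|-\varepsilon)/2,&|v|>2\varepsilon.\end{cases}$$

Privacy therefore costs nothing in the Chernoff exponent precisely when $\varepsilon\ge|v|/2$.

**Necessity of both correction terms:** Take the Gaussian pair without privacy, with $a=b$. Then $N=8\ell/|v|^2$ and $n^*=\lceil4\Phi^{-1}(1-a)^2/|v|^2\rceil$, where $\Phi$ is the normal distribution function. As $|v|\to0$,

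$$\frac{n^*}{N}\to\frac{\Phi^{-1}(1-a)^2}{2\ell}=1-\frac{\log\ell+O(1)}{2\ell}.$$

The relative error in Theorem 3.2 thus has the right order.

Next take $P=\delta_0$, $Q=\delta_1$, $d(0,1)=\varepsilon$ and $a=b=e^{-\varepsilon}$, with $\varepsilon$ large. Here $C(\alpha)=m\varepsilon$ and $N=2$. Randomized response on a single sample has errors $1/(1+e^\varepsilon)$, so $n^*=1$. The additive term cannot be dropped either.

**Likelihood ratio counterexample:** Let $X=\{0,1,2,3\}$, with $d(0,1)=\eta<1$ and all other distances between distinct points equal to one. Let $P$ be uniform on $\{0,2\}$ and $Q$ uniform on $\{1,3\}$.

A test that sees only the likelihood ratios of the observations is constant on $\{0,2\}^n$ and on $\{1,3\}^n$. Privacy then forces $Q^n[T]\le e^{n\eta}P^n[T]$, so errors of $1/3$ require $n\ge(\log2)/\eta$. In contrast, the score $\phi=(0,0,-\tfrac12,\tfrac12)$ has $J_{1/2}[\phi]>1/5$, so six samples suffice for every $\eta$.

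## 7 Proofs

We use two published inequalities.

- **Feige's inequality [15].** If $Z_1,\dots,Z_n$ are independent, nonnegative and have mean one, then $\Pr(\sum Z_i<n+1)\ge1/13$.
- **The Berry–Esseen inequality [25].** If $Z_1,\dots,Z_n$ are i.i.d. and centered, with variance $\sigma^2>0$, then the distribution function of $\sum Z_i/(\sigma\sqrt n)$ differs from $\Phi$ by at most $\mathbb E|Z_1|^3/(\sigma^3\sqrt n)$.

*Proof of Lemma 3.3.* Let $\psi(t)=e^t-1-t\ge0$. Since $\xi$ is centered, both $n\mathbb E\psi(-\xi)$ and $n\mathbb E\psi(\theta\xi)$ are at most $n(e^c-1)\le\ell e^c$. For $t\ge4$ we have $\psi(t)\ge te^{t/2}$. As $L\ge4$ and $e^{L/2}=\ell e^{c+2}$, it follows that

$$n\,\mathbb E[-\xi\,;\,-\xi>L]\le e^{-2},\qquad n\,\mathbb E[\theta\xi\,;\,\theta\xi>L]\le e^{-2}.\tag{9}$$

Let $G=\{-\xi\le L,\ \theta\xi\le L\}$. By (9), $n\Pr(G^c)\le2e^{-2}/L<0.07$. So with probability at least $0.93$, every $\xi_i$ satisfies the conditions defining $G$. We condition on this event, under which the $\xi_i$ remain i.i.d.

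Their conditional mean $w$ satisfies

$$\Pr(G)\,w=\mathbb E[-\xi\,;\,-\xi>L]-\mathbb E[\xi\,;\,\theta\xi>L].$$

By (9), $nw\le1$ and $n\theta w\ge-1$. The centered variables $Y_i=\xi_i-w$ therefore obey $Y_i\ge-2L$ and $|\theta Y_i|\le2L$.

Let $\tau^2$ be the conditional variance of $\theta\sum Y_i$. We claim that $\tau\le L\sqrt\ell$. If $c\ge1$, this follows from $n\le\ell$ and $|\theta\xi|\le L$ on $G$. If $c<1$, the inequality $(\theta\xi)^2\le2\psi(\theta\xi)+2\psi(-\xi)$ gives $\tau^2\le4e\ell/0.93\le L^2\ell$.

Suppose first that $\tau\ge25L$, which implies $\theta>0$. The Berry–Esseen error is at most $2L/\tau$, and the normal density exceeds $0.24$ on $[-1,0]$. Hence

$$\Pr\Big(-25L<\theta\sum_iY_i\le0\Big)\ge\frac{6L}\tau-\frac{4L}\tau\ge\frac2{\sqrt\ell}.$$

Suppose instead that $\tau<25L$. Feige's inequality, applied to $1+Y_i/(2L)$, gives $\Pr(\sum Y_i\le2L)\ge1/13$. Chebyshev's inequality gives $\Pr(\theta\sum Y_i<-150L)\le1/36$.

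In both cases, with conditional probability at least $0.049/\sqrt\ell$, we have $\sum Y_i\le2L$ and $-\theta\sum Y_i\le150L$. Then $\sum\xi_i\le2L+1$ and $-\theta\sum\xi_i\le150L+1$. Since $0.93\times0.049>1/25$, the lemma follows. ∎

*Proof of Theorem 4.1.* For part 1, note that $N(A,A)=A/C^*$. The construction in Theorem 3.2(1) works for all $A>0$, and it gives $e_n\le2e^{-nC^*}$.

Conversely, if $e_n<e^{-A}$ with $A\ge\log3$, then Theorem 3.2(2) gives

$$A\le(n+K)C^*+K(1+\log A).$$

Since $K\log A\le A/2+O(1)$, we get $A=O(1+nC^*)$. Substituting this into the logarithm proves part 1.

For part 2, the assumption $r>C(0+)$ makes $H(r)$ finite, and letting $\alpha\to1$ shows $H(r)\ge0$. If $0<v<H(r)$ then $N(nr,nv)<n$, and so $\beta_n(r)\le e^{-nv}$.

Now let $v>H(r)$. The ratio $((1-\alpha)r+\alpha v)/C(\alpha)$ stays above a constant larger than one for small $\alpha$, because $r>C(0+)$. For $\alpha\ge\alpha_0>0$ it is at least $1+\alpha_0(v-H(r))/C^*$. Thus $N(nr,nv)\ge(1+\gamma)n$ for some $\gamma>0$ independent of $n$. By Theorem 3.2(2), $\beta_n(r)\ge e^{-nv}$ for all large $n$. ∎

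*Proof of Theorem 4.2.* Write $C=C(1/2)$, and note that $\lambda=\mu=1$. Given $\phi\in\Gamma$, shift it so that $P[e^\phi]=Q[e^{-\phi}]$. By (6), the errors of its score test sum to at most $e^{-nJ_{1/2}[\phi]}$. Optimizing over $\phi$ gives the upper bound.

For the lower bound, let $L_0=\log(d\pi_x/dP)$ and $L_1=\log(d\pi_y/dQ)$. Perturbing $\pi$ as in (7) shows that $L_0(x)+L_1(y)+d(x,y)$ is $\pi$-almost surely constant. It therefore equals its mean, $2C$.

The hypothesis says that $\mathbb EL_0<C$ and $\mathbb EL_1<C$. Draw $(x_i,y_i)$ independently from $\pi$. By the law of large numbers, the event

$$E=\Big\{\sum_iL_0(x_i)\le nC,\ \ \sum_iL_1(y_i)\le nC\Big\}$$

has probability $1-o(1)$. On $E$, the sequence

$$u_j=\sum_{i\le n}L_0(x_i)+\sum_{i\le j}d(x_i,y_i),\qquad j=0,\dots,n,$$

starts at or below $nC$, ends at or above $nC$, and has steps of size at most $D$. Choose the first $j$ with $|u_j-nC|\le D/2$, and let $\mathbf z=(y_1,\dots,y_j,x_{j+1},\dots,x_n)$. For every private test,

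$$e^{-\sum L_0(x_i)}T(\mathbf x)+e^{-\sum L_1(y_i)}(1-T(\mathbf y))\ge e^{-u_j}T(\mathbf z)+e^{u_j-2nC}(1-T(\mathbf z))\ge e^{-nC-D/2}.$$

The expectation of the left side is at most $P^n[T]+Q^n[1-T]$. Hence $e_n\ge\Pr(E)\,e^{-nC-D/2}$. ∎

*Proof of Theorem 4.3.* Let $\underline C(\alpha)$ be the minimum of $C(\alpha)$ over $\mathcal H_0\times\mathcal H_1$. It is attained, by (3) and the joint lower semicontinuity of relative entropy. Define $\overline N$ by (2), with $\underline C$ in place of $C$. Every pair then has $N(A,B)\le\overline N$.

The function $\mathcal L$ in (5) is jointly convex and continuous in $(\pi,P,Q)$, and these variables range over a compact convex set. In the proof of Theorem 2.2, the function $\phi$ built from $(u,v,c)$ does not depend on $P$ or $Q$. That proof therefore yields

$$\underline C(\alpha)=\sup_{\phi\in\Gamma}\Big\{-(1-\alpha)\log\sup_{P\in\mathcal H_0}P[e^{\lambda\phi}]-\alpha\log\sup_{Q\in\mathcal H_1}Q[e^{-\mu\phi}]\Big\}.$$

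As in Theorem 3.2(1), a single score test now meets both error bounds whenever $n>\overline N$.

It remains to find a pair with $N(A,B)\ge\overline N$, since the lower bounds for that pair apply to the composite problem. If $\overline N=0$, any pair will do. If $\overline N=\infty$, take a pair with $C(1/2)=0$. By (3), its function $C$ vanishes identically.

Otherwise, define $\mathcal K$ as in the proof of Theorem 3.2, now allowing $P$ and $Q$ to vary as well as $\rho$. This set is closed and convex, by the joint lower semicontinuity and convexity of relative entropy. The same separation argument gives $P,Q,\rho$ with $I_0(\rho)\le A/\overline N$ and $I_1(\rho)\le B/\overline N$. By (4), this pair satisfies $C(\alpha)\le((1-\alpha)A+\alpha B)/\overline N$ for every $\alpha$. Hence $N(A,B)\ge\overline N$. ∎

## References

1. J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. NeurIPS, 2018.
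2. M. Andrés, N. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability: differential privacy for location-based systems. CCS, 2013.
3. J. Awan, A. Slavković. Differentially private uniformly most powerful tests for binomial data. NeurIPS, 2018.
4. A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito, D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. 2025.
5. R. R. Bahadur, R. Ranga Rao. On deviations of the sample mean. Ann. Math. Statist., 1960.
6. J. Birrell, P. Dupuis, M. A. Katsoulakis, L. Rey-Bellet, J. Wang. Variational representations and neural network estimation of Rényi divergences. SIAM J. Math. Data Sci., 2021.
7. J. Birrell, Y. Pantazis, P. Dupuis, M. A. Katsoulakis, L. Rey-Bellet. Function-space regularized Rényi divergences. arXiv:2210.04974, 2022.
8. R. Bruno, A. Vandenbroucque, A. R. Esposito. Finite-sample binary hypothesis testing via Rényi divergences: strong converse and local privacy. arXiv:2609.27617, 2026.
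9. C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. STOC, 2019.
10. K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS, 2013.
11. H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Ann. Math. Statist., 1952.
12. J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. J. Amer. Statist. Assoc., 2018.
13. P. Dupuis, Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. ESAIM: COCV, 2022.
14. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
15. U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM J. Comput., 2006.
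16. W. Hoeffding. Asymptotically optimal tests for multinomial distributions. Ann. Math. Statist., 1965.
17. B. Jacobsen, T. González, G. Brown, K. Fawaz, A. Ramdas. Optimal rates for differentially private hypothesis testing with e-values. Preprint, 2026.
18. P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. JMLR, 2016.
19. H. Kazemi, A. Pensia, V. Jog. The sample complexity of distributed simple binary hypothesis testing under information constraints. COLT, 2025.
20. M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. Invent. Math., 2018.
21. Y. Pantazis, D. Paul, M. Fasoulakis, Y. Stylianou, M. A. Katsoulakis. Cumulant GAN. IEEE Trans. Neural Netw. Learn. Syst., 2022.
22. A. Pensia, A. R. Asadi, V. Jog, P.-L. Loh. Simple binary hypothesis testing under local differential privacy and communication constraints. COLT, 2023.
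23. A. Pensia, V. Jog, P.-L. Loh. The sample complexity of simple binary hypothesis testing. COLT, 2024.
24. C. Shannon, R. Gallager, E. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels I. Information and Control, 1967.
25. I. Shevtsova. On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554, 2011.
26. M. Sion. On general minimax theorems. Pacific J. Math., 1958.
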